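\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Discrepancy Bounds for Deterministic Acceptance-Rejection Samplers Beyond $N^{-2/3}$ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well an acceptance-rejection sampler with uniform proposal can approximate smooth densities on $[0,1]^d$ when its driver sequence is fixed before the density is known. We prove that in every dimension there are drivers for which the $N$ accepted points have star-discrepancy $\mathcal O(N^{-\gamma})$ with $\gamma>2/3$. No curvature assumption is needed. For $d\le4$ the optimal exponent is
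$$\frac{2\cdot3^d-2^d}{3^{d+1}-2^{d+1}},\qquad\text{that is,}\qquad \frac45,\quad\frac{14}{19},\quad\frac{46}{65},\quad\frac{146}{211}.$$
No driver exceeds this fraction in any dimension, so the optimal exponent tends to $2/3$ exponentially fast without reaching it.

The constructions rest on a new quality criterion, which turns a certain kind of linear secret sharing scheme into a driver sequence.

{\bf Keywords}: Acceptance-rejection sampler, discrepancy, digital nets, secret sharing, integration error.
\end{abstract}

\section{Introduction}

Acceptance-rejection is a standard way of sampling from a density which can be evaluated, up to a constant, but not simulated directly. When its random inputs are replaced by a well distributed point set, the accepted points may follow the density much more closely than a random sample. For an unnormalized density $\psi$ on $[0,1]^d$ and $P_N=\{\bs p_1,\dots,\bs p_N\}$, this is measured by the star-discrepancy
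$$
D^*_{N,\psi}(P_N)=\sup_{\bs t\in[0,1]^d}\Big|\frac1N\sum_{i=1}^N1_{[\bs0,\bs t)}(\bs p_i)-\frac1C\int_{[\bs0,\bs t)}\psi\Big|,\qquad C=\int_{[0,1]^d}\psi>0 .
$$
Points are counted with multiplicity, and the empty set has discrepancy $1$.

Aistleitner and Dick \cite{AD14} showed that points designed for one given measure can have discrepancy $N^{-1}$ up to logarithms. Acceptance-rejection is far more constrained. A single set of inputs has to serve all densities, and each decision uses a single value of $\psi$. The aim of this paper is to find the best rate under these constraints.

As in Zhu and Dick \cite{ZD17}, the proposal is uniform. After dividing $\psi$ by a known upper bound, we may assume that all densities take values in $[0,1]$.

\begin{algorithm}
Let $\psi:[0,1]^d\to[0,1]$ be the target density.
\begin{itemize}
\item[i)] Take a finite driver sequence $T_M$ of points $(\bs x,y)\in[0,1]^d\times[0,1]$.
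\item[ii)] Accept $(\bs x,y)$ if $y\le\psi(\bs x)$.
\item[iii)] Return the set $Q_N(T_M;\psi)$ of abscissae $\bs x$ of the $N$ accepted points.
\end{itemize}
\end{algorithm}

\subsection{Discrepancy bounds}

For concave densities, Zhu and Dick \cite{ZD14} obtained the rate $N^{-1/(d+1)}$ with nets as drivers, and showed that no driver beats $N^{-2/(d+2)}$ on this class. Dick \cite[Section~5]{D13} suggested that smoothness should allow better rates. In \cite{ZD17} Fibonacci lattices were shown to give $N^{-2/3}$ for $d=1$ and $C^2$ densities of non-vanishing curvature. Higher dimensions were left open there.

The best published exponent for general $d$ that we know of is $\frac12+\frac1{2d+2}$. It is reached, up to a logarithm, by stratified inputs \cite{ZD16}. Like the exponents of He and Wang \cite{HW} for scrambled nets and general discontinuous integrands, it tends to $1/2$. It is also the limit set by Beck's lower bounds for balls and rotated boxes in $\mathbb R^{d+1}$, see \cite{BC}. Those bounds need boundaries in all directions, however, whereas a smooth graph has bounded slope.

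We call $\gamma$ \emph{attainable} in dimension $d$ if there are $r\in\mathbb N$ and, for each $M$, a driver $T_M$ of at most $M$ points such that
$$
D^*_{N,\psi}(Q_N(T_M;\psi))\le C_\psi M^{-\gamma}\qquad\text{for all densities }\psi\in C^r([0,1]^d).
$$
Here $C_\psi$ may depend on $\psi$ only through upper bounds for $\|\psi\|_{C^r}$ and $1/C$. Since $N\le M$, the same bound holds with $N$ in place of $M$. Let $\gamma_d$ be the supremum of the attainable exponents, and put
$$
\Gamma_d=\frac{2\cdot3^d-2^d}{3^{d+1}-2^{d+1}}=\frac23+\frac{2^d}{3(3^{d+1}-2^{d+1})}.
$$

Our lower bound on the discrepancy is local. It therefore also applies to densities of non-vanishing curvature.

\begin{theorem}\label{T1}
Let $\psi_0:[0,1]^d\to(0,1)$ be smooth, $r\in\mathbb N$ and $\delta>0$. There is $c>0$ with the following property. For every driver $T_M$ there is a smooth density $\psi$ with $\|\psi-\psi_0\|_{C^r}\le\delta$ for which either $N=0$ or
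$$D^*_{N,\psi}(Q_N(T_M;\psi))\ge cN^{-\Gamma_d}.$$
In particular $\gamma_d\le\Gamma_d$.
\end{theorem}

\begin{theorem}\label{T2}
For $d\le4$ we have $\gamma_d=\Gamma_d$.
\end{theorem}

\begin{theorem}\label{T3}
For every $d$ we have $\gamma_d>\frac23+\frac19\exp\big(-\frac{d+1}2\big)$.
\end{theorem}

Thus $\gamma_d-2/3$ lies between constant multiples of $(0.606\ldots)^d$ and $(2/3)^d$. We do not determine it exactly for $d\ge5$. The first values are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
$d$&1&2&3&4&5&$\to\infty$\\\hline
stratified inputs&0.750&0.667&0.625&0.600&0.583&$1/2$\\
$\gamma_d$&0.800&0.737&0.708&0.692&0.672 to 0.683&$2/3$
\end{tabular}
\end{center}

The exponent $4/5$ is known from planar mean square discrepancy problems with a restricted range of normal directions, see Brandolini and Travaglini \cite{BT}, Bilyk and Mastrianni \cite{BM} and Beretti \cite{Be}. Like their lower bounds, the proof of Theorem~\ref{T1} in Section~\ref{S2} is Fourier analytic. It uses the Cassels--Montgomery inequality \cite{M}. The main novelty is the construction of the drivers. Section~\ref{S3} reduces it to linear algebra, and Sections~\ref{S4} and~\ref{S5} deduce Theorems~\ref{T2} and~\ref{T3}.

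\subsection{Integration error}

We recall the Koksma--Hlawka inequality of Aistleitner and Dick \cite{AD15}. Here $V_{HK}$ denotes the Hardy--Krause variation.

\begin{proposition}
If $f$ is measurable and $V_{HK}(f)<\infty$, then
$$\Big|\frac1N\sum_{\bs p\in P_N}f(\bs p)-\frac1C\int_{[0,1]^d}f\psi\Big|\le V_{HK}(f)\,D^*_{N,\psi}(P_N).$$
\end{proposition}

Indicator functions of anchored boxes have uniformly bounded variation, so our theorems carry over to integration.

\begin{corollary}
For every $\gamma<\gamma_d$ there are drivers whose accepted points integrate every such $f$, against every smooth density, with error at most $C_\psi V_{HK}(f)M^{-\gamma}$. This is impossible for $\gamma>\Gamma_d$.
\end{corollary}

Below, $A\lesssim B$ means $A=\mathcal O(B)$.

\section{Proof of Theorem~\ref{T1}}\label{S2}

Fix a smooth $\chi$ which equals $0$ on $B_0=[0,\frac14)^d$ and $1$ on $B_1=[\frac12,1)^d$. Consider
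$$\psi_{\bs a,b}(\bs x)=\psi_0(\bs x)+\chi(\bs x)(\bs a\cdot\bs x+b),\qquad|\bs a|_\infty\le\rho,\quad|b|\le(d+1)\rho.$$
Choose $\rho\in(0,1]$ so small that these functions take values in $(0,1)$ and are within $\delta$ of $\psi_0$ in $C^r$. Implied constants in this section do not depend on the driver. Let $D$ be the supremum of the discrepancies over this family. We may assume that $D$ is below a small constant, since otherwise there is nothing to prove.

Put $n(\psi)=N/\int\psi$ and $n_0=n(\psi_0)$. The number of points accepted in a box $B$ is $n(\psi)(\int_B\psi+\mathcal O(D))$. For $B=B_0$ this number is the same throughout the family, so $n(\psi)=n_0(1+\mathcal O(D))$. It therefore suffices to prove $D\gtrsim n_0^{-\Gamma_d}$.

Give each driver point mass $1/n_0$, subtract Lebesgue measure, restrict to $B_1\times[0,1]$, and pass to the coordinates $(\bs x,z)$ with $z=y-\psi_0(\bs x)$. The resulting signed measure $\omega_0$ satisfies
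\begin{equation}\label{box}
|\omega_0\{\bs x\in B,\ z-\bs a\cdot\bs x\in I\}|\lesssim D
\end{equation}
for $|\bs a|_\infty\le\rho$, all boxes $B$ and all intervals $I\subset(-(d+1)\rho,(d+1)\rho]$.

Fix a nonzero smooth $\varphi\ge0$ supported in $(-\rho,\rho)$, and let $\omega=\varphi(z)\omega_0$. In the coordinates $(\bs x,z-\bs a\cdot\bs x)$ the factor $\varphi(z)$ has bounded mixed derivatives. For $\bs x\in B_1$ it vanishes unless $|z-\bs a\cdot\bs x|<(d+1)\rho$. Integration by parts in each coordinate shows that $\omega$ satisfies \eqref{box} for all intervals $I$.

Apply Plancherel's theorem to the $\omega$-measure of the translates of one of these sheared boxes, and average its side lengths over $[0,1]$. Since $\int_0^1v^{-2}\sin^2(\pi sv)\rd s\gtrsim(1+v^2)^{-1}$, we obtain
\begin{equation}\label{pl}
\int\frac{|\hat\omega(\bs\xi,\eta)|^2}{(1+\eta^2)\prod_j(1+(\xi_j+a_j\eta)^2)}\rd\bs\xi\rd\eta\lesssim D^2,\qquad|\bs a|_\infty\le\rho .
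\end{equation}

For $H\ge1$ let $W_k=H^{(2/3)^k}$ and $W=W_1\cdots W_d$. These numbers are chosen so that
\begin{equation}\label{ch}
W_k^2\,W_1\cdots W_k=H^2\qquad(0\le k\le d).
\end{equation}
Let $U=\prod_{j=1}^d[-W_j,W_j]\times[-H,H]$. We bound $\int_U|\hat\omega|^2$ from both sides.

We have $\omega=\mu-1_{B_1}(\bs x)\varphi(z)\rd\bs x\rd z$, where $\mu$ is positive and has total mass $\gtrsim1$. Its atoms are accepted by $\psi_{\bs0,\rho}$, so there are $\mathcal O(n_0)$ of them. Denote their masses by $\mu_i$. Multiply $|\hat\mu|^2$ by $(1-|\eta|/H)_+\prod_j(1-|\xi_j|/W_j)_+$, which has a non-negative Fourier transform, integrate, and keep the diagonal terms. This gives the Cassels--Montgomery bound
$$\int_U|\hat\mu|^2\ge HW\sum_i\mu_i^2\gtrsim HW/n_0 .$$
Choose $H$ so that $HW$ is a large constant times $n_0$. As $1_{B_1}\varphi$ is a fixed $L_2$ function, it follows that $\int_U|\hat\omega|^2\ge1$.

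By \eqref{pl} with $\bs a=\bs0$, the part $|\eta|\le1$ of this integral is $\lesssim D^2W^2\le D^2WH^2$. Next consider the part $h\le|\eta|\le2h$, where $h\in\{1,2,4,\dots\}$ and $h\le H$. Let $k$ be the number of $j\ge1$ with $W_j>\rho h$. In \eqref{pl} take $a_j=0$ for $j\le k$, and average $a_j$ over $[-W_j/h,W_j/h]$ for $j>k$. For $j>k$ and $|\xi_j|\le W_j$, the average of $(1+(\xi_j+a_j\eta)^2)^{-1}$ is $\gtrsim1/W_j$. Hence this part is
$$\lesssim D^2h^2\,W\,W_1\cdots W_k.$$
The values of $h$ belonging to one $k$ satisfy $h\le W_k/\rho$. By \eqref{ch} they contribute $\lesssim D^2WH^2$ in total.

Therefore $D^2WH^2\gtrsim1$. Since $W=H^{2-2(2/3)^d}$, we get $D\gtrsim H^{-2+(2/3)^d}$ with $H^{3-2(2/3)^d}\lesssim n_0$. This is the claim.\qed

\section{A quality criterion for driver sequences}\label{S3}

The following heuristic explains the exponent $2/3$. Take $K$ low-discrepancy abscissae, and put above each a randomly shifted column of $M/K$ equally spaced points. The abscissae cause an error of about $1/K$. Rounding where the columns cross the graph causes an error of about $\sqrt K/M$. The two balance at $M^{-2/3}$.

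To do better, only a small share of the abscissae may be in use at any given height. The digits of the abscissa then carry information about the digits of the height. The criterion says how much of this information may be visible.

Fix positive integers $\ell,m$ and a number $w\ge0$ with $\ell w/2\in\mathbb Z$. Let $\mathbb F$ be a finite field of characteristic $2$, whose elements we call \emph{symbols}. A \emph{digit} is an element of $\mathbb G=\mathbb F^\ell$, and $q=|\mathbb G|$. All dimensions, ranks and numbers of symbols or equations are counted in digits, that is, divided by $\ell$.

A \emph{scheme} has as variables a key $u\in\mathbb F^{\ell w}$ and digits $y_1,\dots,y_m$. It consists of linear maps
$$x_{j,k}=x_{j,k}(u,y_1,\dots,y_k)\in\mathbb G,\qquad1\le j\le d,\quad1\le k\le m.$$
For $X\in\{0,\dots,m\}^d$ and $0\le e\le m$, let $h(X,e)$ be the rank of the map which returns all $x_{j,k}$ with $k\le X_j$, together with $y_1,\dots,y_e$. Put
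$$|X|=\sum_jX_j,\qquad\sigma_e(X)=\sum_{j:\,X_j\ge e}X_j .$$
For $e\ge1$ we say that $(X,e)$ \emph{leaks} if $h(X,e)<h(X,e-1)+1$. In the language of secret sharing, the shares selected by $X$ then reveal something about the secret $y_e$, given the earlier secrets.

\begin{definition}
An $(m,w)$-scheme is a scheme with the following properties.
\begin{itemize}
\item[(C1)] If $|X|=m$, then $h(X,0)=m$.
\item[(C2)] If $X\in\{e-1,\dots,m\}^d$ and $(X,e)$ leaks, then $h(X,e)+e+\sigma_e(X)\ge2m$.
\end{itemize}
\end{definition}

Condition (C1) is the usual net property. Columns above a digital net correspond to $w=m$.

\begin{theorem}\label{T4}
Let $m>d+3$. Suppose that, for some $\ell$, there are $(m,w)$-schemes over all sufficiently large fields of characteristic $2$. Then the exponent
$$\frac{m-d-3}{m+w/2+3d+1}$$
is attainable, with $r=m$.
\end{theorem}

The proof borrows two ideas. One is the use of codes of large dual Hamming distance, as in Chen and Skriganov \cite{CS}. The other is nested scrambling, due to Owen \cite{O}. Here only the height is scrambled, in a way that depends on all coordinates.

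\begin{proof}
We let $q\to\infty$. In Steps 1 to 5, implied constants depend only on $d$ and $m$.

\medskip\noindent\emph{Step 1: the index set.}
Let $\nu=m+w/2$. Over a large field there is a subspace $V$ of the space of all $(u,y_1,\dots,y_m)$, of dimension $\nu$, on which each rank $h(X,e)$ becomes $\min(h(X,e),\nu)$. Indeed, this asks only that finitely many nonzero polynomials of bounded degree do not vanish.

Condition (C1) still holds on $V$, and so does (C2). For if $h(X,e)\le\nu$, nothing has changed. If $h(X,e)>\nu$, then the bound $h(X,e)\le w+e+\sigma_e(X)$ gives $\nu+e+\sigma_e(X)>2\nu-w=2m$. From now on $h$ denotes ranks on $V$, and $\pi$ is the uniform probability measure on $V$.

Let $e\ge1$, $X\in\{e-1,\dots,m\}^d$ and $\sigma=\sigma_e(X)$. An \emph{$e$-cell} is a subset of $V$ obtained by prescribing all $x_{j,k}$ and $y_k$ with $k<e$. An \emph{$(X,e)$-slab} is obtained by prescribing $x_{j,1},\dots,x_{j,X_j}$ for those $j$ with $X_j\ge e$. If a cell $\Omega$ meets a slab $S$, then $\pi(\Omega\cap S)=q^{-h(X,e-1)}$. Hence
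\begin{equation}\label{dich}
\begin{cases}
y_e\text{ is uniformly distributed on }\Omega\cap S&\text{if $(X,e)$ does not leak},\\
\pi(\Omega\cap S)\le q^{1+e+\sigma-2m}&\text{if $(X,e)$ leaks}.
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 2: the abscissae.}
Let $\beta=\lceil\log_2(2\log_2q)\rceil$, $R=2^{m\beta}$ and $b=qR=2^B$. Then $R\le(4\log_2q)^m$, and $B\le2^\beta$ for large $q$. Evaluate the polynomials of degree less than $m$ over $\mathbb F_{2^\beta}$ at $B$ distinct points and take traces. This gives a subspace of $\mathbb F_2^B$ which projects onto any $m$ coordinates. Enlarge it to have $R$ elements.

Through binary expansions, its cosets split $\{0,\dots,b-1\}$ into $q$ classes of size $R$, which we label by $\mathbb G$. A real polynomial of degree less than $m$ is a linear combination of products of fewer than $m$ bits. It therefore has the same mean on every class.

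We say that $\bs x\in[0,1)^d$ \emph{matches} $\bs c\in\mathbb G^{d\times m}$ \emph{to depth} $e$ if, for all $j$ and $k\le e$, the $k$-th base $b$ digit of its $j$-th coordinate lies in the class $c_{j,k}$. Let $\mathcal X(\bs c)$ be the set of the $R^{dm}$ points of $b^{-m}\mathbb Z^d$ which match $\bs c$ to depth $m$. For a function $F$, let $\bar F(\bs c)$ be its mean on $\mathcal X(\bs c)$.

Let $E_{j,k}$ denote averaging over $c_{j,k+1},\dots,c_{j,m}$. For $1\le e\le m$ we expand
\begin{equation}\label{exp}
\bar F=\sum_{X\in\{e-1,\dots,m\}^d}F_X,\qquad F_X=\prod_{j:\,X_j=e-1}E_{j,e-1}\prod_{j:\,X_j\ge e}(E_{j,X_j}-E_{j,X_j-1})\,\bar F .
\end{equation}
The term $F_X$ is linear in $F$, is bounded by $2^d\sup|F|$, and depends only on the $c_{j,k}$ with $k\le X_j$. Its value at $\bs c$ involves $F$ only at points which match $\bs c$ to depth $e-1$. We view it as a function on $V$ through $\bs c(v)=(x_{j,k}(v))_{j,k}$.

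Suppose that $F=1_{[\bs0,\bs t)}f$ with $|\partial_j^mf|\lesssim q^{(e-2)m}$ for all $j$. We claim that
\begin{equation}\label{neg}
|F_X|\lesssim q^{-m}\quad\text{outside at most $q^d$ of the $(X,e)$-slabs},
\end{equation}
and that these slabs do not depend on $f$. They are the slabs on which, for every $j$ with $X_j\ge e$, the classes $c_{j,1},\dots,c_{j,X_j-1}$ are those of the digits of $t_j$ (chosen arbitrarily if $t_j=1$).

Indeed, suppose this fails for some $j$. Let the $X_j$-th digit of the $j$-th coordinate vary, with all other digits fixed. The coordinate stays in a half-open interval of length at most $q^{1-e}$ which does not contain $t_j$. There the indicator is constant, and $F$ is within $\mathcal O(q^{-m})$ of a polynomial of degree less than $m$. So its mean over one class and its mean over all classes differ by $\mathcal O(q^{-m})$. This proves \eqref{neg}.

\medskip\noindent\emph{Step 3: the heights.}
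Identify $\mathbb G$ with $\{0,\dots,q-1\}$ as a set. Cut $\mathbb R$ at $1/q,\dots,(q-1)/q$ into intervals $I_0,\dots,I_{q-1}$. Fix a smooth even probability density $\varphi$ supported in $[-\frac12,\frac12]$, put $\varphi_q(z)=q\varphi(qz)$, and let
$$\chi_a(z)=q\int_0^z1_{I_a}*\varphi_q,\qquad0\le z\le1.$$
Each $\chi_a$ is smooth and rises monotonically from $\chi_a(0)=0$ to $\chi_a(1)=1$. (For the two outer intervals this uses that $\varphi$ is even.) Moreover $\chi_a'\le q$, $|\chi_a^{(i)}|\lesssim q^i$ for $i\le m$, and $q^{-1}\sum_a\chi_a(z)=z$. We have $\chi_a(z)\in\{0,1\}$ unless $a-\frac12<qz<a+\frac32$.

Put $G_{a_1\dots a_e}=\chi_{a_e}\circ\dots\circ\chi_{a_1}$, the empty string giving the identity. Then
\begin{equation}\label{G}
\frac1q\sum_{a_e}G_{a_1\dots a_e}=G_{a_1\dots a_{e-1}},\qquad0\le G'_{a_1\dots a_e}\le q^e,\qquad|G^{(i)}_{a_1\dots a_e}|\lesssim q^{ei}.
\end{equation}

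For every $e$ and every $e$-cell $\Omega$ choose $\theta_e(\Omega)\in\mathbb G$ independently and uniformly. For $v\in\Omega$ let $a_e(v)=y_e(v)+\theta_e(\Omega)$, and write $G_{v,e}=G_{a_1(v)\dots a_e(v)}$. Note that $G_{v,e-1}$ is the same for all $v$ in an $e$-cell. Choose $\eta(v)$ with $G_{v,m}(\eta(v))=\frac12$. Our basic point set is
$$\mathcal T=\{(\bs x,\eta(v))\mid v\in V,\ \bs x\in\mathcal X(\bs c(v))\}.$$

Let $\mathcal P$ be the set of polynomials $P$ of degree less than $m$, with coefficients in $q^{-3m}\mathbb Z$, which satisfy $0\le P\le1$ and $|\partial^\alpha P|\le q^{-2|\alpha|}$ on $[0,1]^d$ for all $\alpha$. We will show that, with probability tending to $1$,
\begin{equation}\label{loc}
\Big|\frac{\#\{(\bs x,y)\in\mathcal T\mid\bs x\in[\bs0,\bs t),\ y\le P(\bs x)\}}{\#\mathcal T}-\int_{[\bs0,\bs t)}P\Big|\lesssim q^{d+3-m}
\end{equation}
for all $P\in\mathcal P$ and $\bs t\in[0,1]^d$. By monotonicity we may assume $\bs t\in b^{-m}\mathbb Z^d$. There are then only $q^{\mathcal O(1)}$ choices of $P$, $\bs t$, $e$, $X$ and a slab. So for each choice we may discard events of probability $\mathcal O(\exp(-cq))$, with a constant $c>0$.

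\medskip\noindent\emph{Step 4: indices near the graph.}
Fix $P$. Every $v$ is called $0$-active. For $e\ge1$, call $v$ \emph{$e$-active} if $G_{v,e}(P(\bs x))\notin\{0,1\}$ for some $\bs x$ which matches $\bs c(v)$ to depth $e-1$. An $e$-active index is $(e-1)$-active, and $(e-1)$-activity is constant on each $e$-cell.

For one $e$-cell, the points $\bs x$ in question fill at most $R^{dm}$ cubes of side $b^{1-e}$. On each cube $P$ varies by at most $q^{-e}$, so $G_{v,e-1}\circ P$ varies by at most $1/q$. Hence at most $J=3R^{dm}$ values of $a_e(v)$ make an element of the cell $e$-active.

Let $A_e(S)$ be the measure of the $e$-active part of $S$. We claim that every $(X,e)$-slab satisfies, with $\sigma=\sigma_e(X)$,
\begin{equation}\label{act}
A_k(S)\le(3J)^kq^{2-\min(k+\sigma,m)}\le q^{3-\min(k+\sigma,m)}\qquad(0\le k\le e).
\end{equation}
The second inequality holds for large $q$. For $k=0$ the first follows from (C1). For $1\le k<e$, the set $S$ is also a slab at level $k$ with the same $\sigma$. By induction on $e$, only $k=e$ remains. We condition on $\theta_1,\dots,\theta_{e-1}$.

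If $e+\sigma>m$, use $A_e(S)\le A_{e-1}(S)$. If $(X,e)$ does not leak, \eqref{dich} gives $A_e(S)\le(J/q)A_{e-1}(S)$. In the remaining case $A_e(S)$ is a sum over cells of independent terms in $[0,q^{1-e-\sigma}]$, with expectation at most $(J/q)A_{e-1}(S)$. A sum $Y$ of independent terms in $[0,1]$ satisfies $\mathbb E\exp(Y)\le\exp(2\mathbb EY)$. So, outside an event of probability $\exp(-q)$,
$$A_e(S)\le2(J/q)A_{e-1}(S)+q^{2-e-\sigma}.$$
In each case \eqref{act} follows.

\medskip\noindent\emph{Step 5: proof of \eqref{loc}.}
Let $\Lambda_e$ be the mean of $1_{[\bs0,\bs t)}(\bs x)G_{v,e}(P(\bs x))$ over $v\in V$ and $\bs x\in\mathcal X(\bs c(v))$. If $v$ is not $m$-active, then $G_{v,m}(P(\bs x))$ is the indicator of $\eta(v)\le P(\bs x)$. So the fraction in \eqref{loc} is within $A_m(V)\le q^{3-m}$ of $\Lambda_m$.

To estimate $\Lambda_0$, apply \eqref{exp} with $e=1$ to $F=1_{[\bs0,\bs t)}P$. The term $X=\bs0$ equals $\int_{[\bs0,\bs t)}P+\mathcal O(q^{-m})$. The terms with $0<|X|\le m$ have mean zero by (C1). Those with $|X|>m$ have mean $\mathcal O(q^{d-m})$ by (C1) and \eqref{neg}.

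It remains to bound $\Lambda_e-\Lambda_{e-1}$. Condition on $\theta_1,\dots,\theta_{e-1}$, with the bounds \eqref{act} for $k=e-1$ in force. For an $e$-cell $\Omega$ and $a\in\mathbb G$ put
$$F^{\Omega,a}=1_{[\bs0,\bs t)}\cdot(\chi_a\circ G_{v,e-1}-G_{v,e-1})\circ P,\qquad v\in\Omega.$$
By \eqref{G}, the chain rule and the definition of $\mathcal P$, the estimate \eqref{neg} applies to these functions. Hence, up to an error $\mathcal O(q^{-m})$, the difference $\Lambda_e-\Lambda_{e-1}$ is a sum of $\mathcal O(q^d)$ quantities
$$Z=\sum_\Omega Z_\Omega,\qquad Z_\Omega=\sum_{v\in\Omega\cap S}\pi(v)\,F_X^{\Omega,a_e(v)}(\bs c(v)),$$
where $S$ is an $(X,e)$-slab.

For $v\in\Omega\cap S$ the number $f_\Omega(a)=F_X^{\Omega,a}(\bs c(v))$ does not depend on $v$. It satisfies $|f_\Omega(a)|\le2^d$ and $\sum_af_\Omega(a)=0$, and it vanishes unless $\Omega$ is $(e-1)$-active. There are three cases.
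\begin{itemize}
\item[(i)] If $e+\sigma>m$, then $|Z|\le2^dA_{e-1}(S)\le2^dq^{3-m}$.
\item[(ii)] If $(X,e)$ does not leak, then every $Z_\Omega$ vanishes by \eqref{dich}.
\item[(iii)] Otherwise the $Z_\Omega$ are independent with mean zero. By \eqref{dich} and \eqref{act},
$$\sum_\Omega\sup|Z_\Omega|^2\le4^dq^{1+e+\sigma-2m}A_{e-1}(S)\le4^dq^{5-2m}.$$
Hoeffding's inequality gives $|Z|\le q^{3-m}$ outside an event of probability $2\exp(-q/2^{2d+1})$.
\end{itemize}
This proves \eqref{loc}. We fix shifts for which it holds.

\medskip\noindent\emph{Step 6: general densities.}
Cut $[0,1)^d$ into cubes of side $q^{-3}$. Above each cube place a copy of $\mathcal T$, with rescaled abscissae and unchanged heights. The union has $M'\le q^{\nu+3d+1}$ points.

Let $g\in C^m$ take values in $[\frac13,\frac23]$. Restrict it to one cube and rescale to $[0,1]^d$. Its derivatives of order $i$ are then at most $\|g\|_{C^m}q^{-3i}$. Round the coefficients of its Taylor polynomial of degree $m-1$ to $q^{-3m}\mathbb Z$, and add $\pm q^{-m}$. Once $q$ is large in terms of $\|g\|_{C^m}$, this gives two members of $\mathcal P$ which enclose the function. An anchored box meets each cube in an anchored box of that cube. Averaging over the cubes, we obtain \eqref{loc} for the union, with $g$ in place of $P$.

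The driver consists of the points of the union with height in $(\frac13,\frac23]$, mapped by $y\mapsto3y-1$. It does not depend on $\psi$. Take $g=(1+\psi)/3$ and $g=1/3$ and subtract. The number of points accepted in $[\bs0,\bs t)$ is then
$$\frac{M'}3\Big(\int_{[\bs0,\bs t)}\psi+\mathcal O(q^{d+3-m})\Big).$$
Thus the discrepancy is $\mathcal O(q^{d+3-m}/C)$. Given $M$, take the largest power $q$ of $2^\ell$ with $q^{\nu+3d+1}\le M$. Bounded values of $q$ are absorbed in $C_\psi$.
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{S4}

We use a classical fact, which combines the K\"onig--Hall theorem with the equality of generic rank and term rank \cite{E}. Consider a homogeneous linear system in which each equation involves a prescribed set of unknowns, with independent indeterminates as coefficients. Its solution space has dimension
\begin{equation}\label{ko}
\max_K\big(|K|-\#\{\text{equations which involve an unknown in }K\}\big),
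\end{equation}
where $K$ runs over all sets of unknowns. Over a large finite field the coefficients can be given values for which no nonzero minor vanishes. We call such values \emph{generic}. The integer $\ell$ is always chosen to clear all denominators.

Put
$$\kappa_i=\frac1{2(3/2)^{d-i}-1},\qquad\text{so that}\qquad(\kappa_d,\kappa_{d-1},\dots)=\Big(1,\frac12,\frac27,\frac4{23},\frac8{73},\dots\Big).$$
Since $2/(3-\kappa_0)=\Gamma_d$, Theorem~\ref{T2} follows from Theorems~\ref{T1} and~\ref{T4} and the next lemma, on letting $m\to\infty$. The layering by the number of available shares is in the spirit of communication efficient secret sharing \cite{BE,HLKB}.

\begin{lemma}\label{L1}
Let $d\le4$ and $32\mid m$. Then $(m,(1-\kappa_0)m)$-schemes exist over all sufficiently large fields.
\end{lemma}

\begin{proof}
Put $p_i=(1-\kappa_i)m$ for $0\le i\le d$. For each position $k$ put
$$\beta_i(k)=\kappa_i\quad(1\le i\le d),\qquad\beta_0(k)=\beta_1(k),\qquad\rho_i(k)=(d-i)\beta_i(k)\quad(0\le i\le d).$$
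If $d=4$, let $k_0=9m/32$ and $\delta=\frac4{21}-\frac4{23}$, and make three changes.
\begin{itemize}
\item For $k\le k_0$ take $\beta_0(k)=\beta_1(k)=\frac4{21}$, and accordingly $\rho_0(k)=\frac{16}{21}$, $\rho_1(k)=\frac47$.
\item For $k>k_0$ take $\rho_2(k)=\rho_3(k)=0$.
\item Take $p_1=(1-\kappa_1)m-\delta k_0=\frac{23}{28}m$.
\end{itemize}
In all cases
$$w=p_0>\dots>p_d=0,\qquad\kappa_0\le\beta_0\le\dots\le\beta_d=1,\qquad1\ge\rho_0\ge\dots\ge\rho_d=0 .$$

Let $U_i$ consist of the first $p_i$ digits of the key. At position $k$ we impose, for each $0\le i<d$, the following generic equations \emph{of type $i$}.
\begin{itemize}
\item[(a)] For each $j$ and each symbol of $x_{j,k}$ with index in $(\ell\beta_i,\ell\beta_{i+1}]$, a single equation involving that symbol and $U_i$.
\item[(b)] A block of $\rho_i-\rho_{i+1}$ equations involving all symbols of $x_{1,k},\dots,x_{d,k}$, $y_k$ and $U_i$.
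\end{itemize}
The equations (a) determine all but the first $\beta_0$ of each digit. The $\rho_0=d\beta_0$ equations (b) then determine the rest. So $x_{j,k}$ is a linear function of $u$ and $y_k$, and we have a scheme.

\medskip\noindent\emph{The ranks.}
Let $n_k=\#\{j\mid X_j\ge k\}$. Set $y_1,\dots,y_e$ and the digits selected by $X$ equal to zero. The remaining system has a solution space of dimension $w+m-h(X,e)$, which we compute by \eqref{ko}.

Let $i$ be least with $K\cap U_i=\emptyset$. We may assume that $K$ contains all of the key outside $U_i$. At position $k$, it then meets the $d\beta_i-\rho_i$ equations of types below $i$. If $K$ contains no unknown of position $k$, this position contributes $\rho_i-d\beta_i$ to \eqref{ko}. Otherwise $K$ also meets the other $\rho_i$ equations (b). It may then contain, at no further cost, the first $\beta_i$ of each of the $d-n_k$ unknown digits $x_{j,k}$, and also $y_k$ if $k>e$. Every further symbol costs an equation (a). The best contribution is then $1_{k>e}-n_k\beta_i$. As $\rho_i\le1$, we find $h(X,e)=e+\min_i\Phi_i(X,e)$, where
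$$\Phi_i(X,e)=p_i+\sum_{k\le e}\min\big(n_k\beta_i(k),\,d\beta_i(k)-\rho_i(k)\big)+\sum_{k>e}n_k\beta_i(k).$$

\medskip\noindent\emph{Condition (C1).}
If $|X|=m$, then $\Phi_i(X,0)\ge(1-\kappa_i)m+\kappa_im=m$. For $d=4$ and $i=1$ this uses $\sum_{k\le k_0}n_k=\sum_j\min(X_j,k_0)\ge k_0$.

\medskip\noindent\emph{Condition (C2).}
Let $X\in\{e-1,\dots,m\}^d$, and suppose that $(X,e)$ leaks. Write $n=n_e$, $\sigma=\sigma_e(X)$ and $\Phi_i=\Phi_i(X,e)$. For $0\le i\le n$ we have
\begin{equation}\label{sum}
\sum_{k\le e}\min(n_k,i)+\sum_{k>e}n_k=\sigma-(n-i)e.
\end{equation}
Put $\Psi_i=(1-\kappa_i)m+\kappa_i(\sigma-(n-i)e)$. Since $\kappa_i/(1+\kappa_i)=\frac12(\frac23)^{d-i}$,
\begin{equation}\label{B}
\Psi_i+2e+\sigma-2m=(1+\kappa_i)B_i,\qquad B_i=\sigma-m+\Big(2-\frac{n-i+2}2\Big(\frac23\Big)^{d-i}\Big)e .
\end{equation}
Moreover $B_i\ge B_n$, because $(j+2)(2/3)^j\le2$ for all integers $j\ge0$.

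Now let $i$ minimize $\Phi_i$. The leak forces $\Phi_i(X,e-1)>\Phi_i(X,e)$. Hence $i<n$, and $\rho_i(k)=(d-i)\beta_i(k)$ for all $k\le e$. By \eqref{B}, condition (C2) follows once we show that $\Phi_i\ge\Psi_i$ and $B_n\ge0$.

The inequality $\Phi_i\ge\Psi_i$ is immediate from \eqref{sum}, unless $d=4$ and $i=1$. In that case
\begin{equation}\label{one}
\Phi_1=\Psi_1+\delta(\Sigma-k_0),
\end{equation}
where $\Sigma$ is the part $k\le k_0$ of the left side of \eqref{sum} for $i=1$. Suppose that $\Sigma<k_0$. Then $e\le\max_jX_j<k_0$, so $\Sigma=\sigma-(n-1)e$. Since $n\ge2$,
$$\Phi_2-\Phi_1=\frac57m+\frac27(\Sigma+e)-\frac{23}{28}m-\frac4{21}\Sigma<\frac8{21}k_0-\frac3{28}m=0 .$$
This contradicts the choice of $i$. So $\Phi_i\ge\Psi_i$ in all cases.

If $d=4$, $n\in\{2,3\}$ and $e>k_0$, then $\sigma\ge ne$ gives $B_n\ge\frac{32}9e-m>0$. In all other cases $\Phi_n\le\Psi_n$. Indeed, equality holds by \eqref{sum}, except for $d=4$ and $n=1$, where \eqref{one} holds with $\Sigma\le k_0$. Thus $\Psi_i\le\Phi_i\le\Phi_n\le\Psi_n$, and \eqref{B} yields
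$$(1+\kappa_i)B_n\le(1+\kappa_i)B_i\le(1+\kappa_n)B_n .$$
As $\kappa_i<\kappa_n$, we conclude that $B_n\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{T3}}\label{S5}

In arbitrary dimension we layer the key by the position of the digits instead of by the number of shares.

\begin{lemma}\label{L2}
Let $a\ge4$ be an integer and $m=2\lceil2a\exp(\frac{d+1}2)\rceil$. For some $w\le m-2a+3$, there are $(m,w)$-schemes over all sufficiently large fields.
\end{lemma}

Letting $a\to\infty$ in Theorem~\ref{T4} gives $\gamma_d\ge\big(\frac32-\frac14\exp(-\frac{d+1}2)\big)^{-1}$. This implies Theorem~\ref{T3}.

\begin{proof}
Define $\tau_a=m-a$ and $\tau_k=\tau_{k-1}-2+\frac{2a}{k-1+a}$ for $k>a$. The decrements lie in $[1,2)$, and
\begin{equation}\label{tau}
m+a-2k+2a\log\frac{k+a}{2a}\le\tau_k\le m-k .
\end{equation}
Let $H$ be the least $k\ge a$ with $(1+a/k)\tau_k\le da$. By \eqref{tau} we have $H\le m$ and $\tau_{m/2}\ge(d+2)a$, so $H>m/2$. Also $0\le da/2-2<\tau_H\le da$. Using \eqref{tau} at $k=H$, we get $2H\ge m+2a$.

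Put
$$p_k=\begin{cases}dk,&0\le k\le a,\\2m+da-2k-(1+a/k)\tau_k,&a\le k\le H,\\p_H,&H\le k\le m,\end{cases}$$
and $w=p_H$. From now on set $\tau_k=0$ for $k>H$. The recursion gives
$$p_k-p_{k-1}=\frac{a\tau_k}{k(k-1)}\ge0\qquad(k>a).$$
At $k=H$ this difference is at most $4da^2/m^2\le1$. By the choice of $H$,
$$2m-2H\le w\le2m-2H+3\le m-2a+3 .$$

Let $\lambda_k=1$ for $k\le a$ and $\lambda_k=a/k$ for $k\ge a$. Give each symbol of $x_{j,i}$ a level in $\{1,\dots,i\}$, so that for $0\le k<i$ the fraction of its symbols with level above $k$ is $\lambda_k$. A symbol of level $k$ is defined as a generic linear function of $y_1,\dots,y_k$ and the first $p_k$ digits of the key. These sets of variables are nested, so in \eqref{ko} it suffices to let $K$ run over their complements. We obtain
$$h(X,e)=\min_{0\le k\le m}\big(\Phi_k+\max(k,e)\big),\qquad\Phi_k=p_k+\lambda_k\sum_j(X_j-k)_+ .$$

\medskip\noindent\emph{Condition (C1).}
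Let $|X|=m$, so that $\sum_j(X_j-k)_+\ge m-dk$. For $k\le a$ this gives $\Phi_k\ge m$. For $a\le k\le H$ it gives, by \eqref{tau},
$$\Phi_k+k\ge2m-k-\tau_k+\frac ak(m-\tau_k)\ge m.$$
For $k>H$ we have $\Phi_k+k\ge w+H\ge m$.

\medskip\noindent\emph{Condition (C2).}
Suppose that $(X,e)$ leaks, and let $k$ be the least minimizer in the formula for $h(X,e)$. If $k<e$, then $h(X,e-1)\le h(X,e)-1$ and there is no leak. So $k\ge e$, and minimality gives $\Phi_{k-1}-\Phi_k>1_{k>e}$. For $k\le a$ the left side equals $\#\{j\mid X_j\ge k\}-d\le0$. Hence $k>a$, and then
$$\Phi_{k-1}-\Phi_k=\frac{a(\sigma_k(X)-\tau_k)}{k(k-1)} .$$
Thus $\sigma_k(X)>\tau_k$, and even $\sigma_k(X)>\tau_k+k$ if $k>e$. In both cases
$$e+\sigma_e(X)\ge k+\tau_k .$$
Finally, $\Phi_k\ge2m-2k-\tau_k$. For $k\le H$ this follows from $\sum_j(X_j-k)_+\ge\tau_k-dk$, and for $k>H$ from $w\ge2m-2H$. Therefore $h(X,e)=\Phi_k+k\ge2m-k-\tau_k$, and (C2) holds.
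\end{proof}

\begin{remark}
The construction in Lemma~\ref{L1} needs $\rho_i$ to be non-increasing in $i$. The natural values $(d-i)\kappa_i=0,\frac12,\frac47,\frac{12}{23},\dots$, for $i=d,d-1,\dots$, lose this property at $i=d-3$. For $d\le4$ this affects only $i\le1$, where it can be repaired without loss. We do not know whether $\gamma_d=\Gamma_d$ for any $d\ge5$.
\end{remark}

\begin{remark}
The drivers are not given by a closed formula. The coefficients and shifts are drawn once, independently of $\psi$, and a random choice succeeds with probability tending to $1$. The smoothness $r$ and the constants in our proof grow as the exponent approaches its limit. Some assumption beyond concavity is necessary, by the lower bound $N^{-2/(d+2)}$ of \cite{ZD14}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AD14} C. Aistleitner and J. Dick, Low-discrepancy point sets for non-uniform measures. Acta Arith. 163 (2014).
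\bibitem{AD15} C. Aistleitner and J. Dick, Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. Acta Arith. 167 (2015).
\bibitem{BC} J. Beck and W. W. L. Chen, Irregularities of Distribution. Cambridge University Press, 1987.
\bibitem{Be} T. Beretti, The Fourier transform of planar convex bodies and discrepancy over intervals of rotations. arXiv:2408.15412.
\bibitem{BM} D. Bilyk and M. Mastrianni, Lower bounds for the directional discrepancy with respect to an interval of rotations. arXiv:2209.12098.
\bibitem{BE} R. Bitar and S. El Rouayheb, Staircase codes for secret sharing with optimal communication and read overheads. arXiv:1512.02990.
\bibitem{BT} L. Brandolini and G. Travaglini, Irregularities of distribution and geometry of planar convex sets. arXiv:2104.12017.
\bibitem{CS} W. W. L. Chen and M. M. Skriganov, Explicit constructions in the classical mean squares problem in irregularities of point distribution. J. Reine Angew. Math. 545 (2002).
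\bibitem{D13} J. Dick, Applications of geometric discrepancy in numerical analysis and statistics. arXiv:1311.3830.
\bibitem{E} J. Edmonds, Systems of distinct representatives and linear algebra. J. Res. Nat. Bur. Standards 71B (1967).
\bibitem{HW} Z. He and X. Wang, On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. SIAM J. Numer. Anal. 53 (2015).
\bibitem{HLKB} W. Huang, M. Langberg, J. Kliewer and J. Bruck, Communication efficient secret sharing. arXiv:1505.07515.
\bibitem{M} H. L. Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis. American Mathematical Society, 1994.
\bibitem{O} A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In: Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing, Springer, 1995.
\bibitem{ZD14} H. Zhu and J. Dick, A discrepancy bound for a deterministic acceptance-rejection sampler. arXiv:1307.1185.
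\bibitem{ZD16} H. Zhu and J. Dick, Discrepancy estimates for acceptance-rejection samplers using stratified inputs. arXiv:1408.1742.
\bibitem{ZD17} H. Zhu and J. Dick, A discrepancy bound for deterministic acceptance-rejection samplers beyond $N^{-1/2}$ in dimension 1. arXiv:1510.05351.
\end{thebibliography}

\end{document}
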